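\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hA}{\widehat{\mathcal{A}}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Frag}{\widehat{\mathrm{Frag}}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Square-Root Certificates: PAC-Bayes Control of Worst-Class Risk\\ under Attacks with $T$ Noisy Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
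\maketitle

\begin{abstract}
The PAC-Bayes certificate of FragileFlow for worst-class robustness assumes that perturbations do not depend on the learned posterior. Real attacks query the model. We determine the price of this dependence for any attack that is fixed before the sample is drawn and makes $T$ adaptive queries per input, each answered by the prediction of a fresh posterior draw. Let there be $K$ options and $m$ examples per class, and put $\Gamma=\min\{T,\sqrt{KT}\}$. For bounded losses, and apart from a confidence term, the attacked population loss of each class exceeds its worst-case training loss by at most
$O\big(\sqrt{(\KL+1)(\Gamma+\log^3 m)/m}\big)$.
This holds for all posteriors at once and for perturbation sets of any size. A lower bound matches it up to a constant when $\KL\ge3$, $\Gamma\gtrsim\log^3m$ and the bound is nontrivial. The training term is the inner maximum of the posterior-averaged loss. If it is replaced by the training loss of the attack itself, the optimal multiplier rises to $T$, even for two options. The square-root upper bound extends to noisy gradient attacks, and to sampled answers from a deterministic model that is stable under weight noise at each input separately. For models that are affine in their trainable weights, with bounded features, it gives a margin bound independent of the dimension.
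\end{abstract}

\section{Introduction}

A model can be robust on average and still fail on one class. Several recent methods therefore certify the worst class, using PAC-Bayes bounds on a confusion or error-flow matrix \cite{jin,li,zhu}. The bound of Li et al.\ \cite{li} for FragileFlow controls the probability mass that leaks to wrong options near the decision boundary. It requires the perturbation protocol to be independent of the posterior. As those authors point out, this excludes model-dependent attacks, and they leave the extension open.

Three standard repairs are available, and each has a cost. First, one can let the attacker see the weight draw on which it is evaluated \cite{mustafa}. The maximum over perturbations then moves inside the posterior average, and the training term can be near one even when every single perturbation is harmless for most draws. Second, one can pay for the logarithm of the size of the perturbation set \cite{attias}, which for images is of the order of the input dimension. Third, one can charge one posterior draw for each query of the attack. An attack with $T$ queries then multiplies the divergence $\KL(Q\|P)$ by $T+1$.

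We show that the correct multiplier is of order $\sqrt T$ when the number of options is fixed and the training term is the inner maximum of the posterior-averaged loss. Thus $m$ examples per class certify a posterior against roughly $(m/\KL)^2$ queries per test input, where the third repair allows roughly $m/\KL$.

This does not follow from uniform convergence of either loss in the comparison. Over posteriors of divergence at most $k$, the attacked loss can have sample complexity of order $kT$, and the worst-case loss can have arbitrarily large sample complexity. We construct a third function that lies \emph{between} them, up to a small error, and that costs only about $k\sqrt T$ nats to describe. Our contributions are as follows.

\begin{itemize}
\item We prove a PAC-Bayes bound, uniform over posteriors and classes, for any prespecified adaptive attack that sees the posterior through a limited number of sampled or noisy answers (Theorem~\ref{thm:main}). The attack may use unlimited computation.
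\item We transfer the bound to the deterministic model under pointwise stability, which is weaker than stability over all inputs simultaneously (Proposition~\ref{prop:det}). For affine models with bounded features, this yields a dimension-free worst-class margin bound (Corollary~\ref{cor:affine}).
\item We prove matching lower bounds for label queries, once the query budget exceeds a polylogarithm of $m$ (Theorem~\ref{thm:lower}). They also show that the square root is lost if the inner maximum is replaced by the attack's own training loss, and that no such bound exists for unrestricted attacks.
\end{itemize}

\section{Methodology}

\subsection{Prediction and Attack Formulation}

All spaces are standard Borel. As is customary, we assume that the suprema, near-maximizers and events below are measurable. The letter $C$ denotes a universal constant that may change between statements.

\begin{definition}[Finite-option model]
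Trainable coordinates $w$ give scores $s_w(x,a)$ for options $a\in[K]$, with softmax $p_w(\cdot\mid x)$ and margin $\Delta_w(x,y):=s_w(x,y)-\max_{a\ne y}s_w(x,a)$. Each input has an arbitrary perturbation set $\U(x)\ni x$. The sample $S$ has independent examples, of which $m_j\ge1$ are drawn from the class-conditional law $\D_j$ and form $S_j$. We write $m_{\min}:=\min_jm_j$. The prior $P$ on $w$ is independent of $S$.
\end{definition}

Fix a loss $\ell(w,u,y)\in[0,1]$, and write $L_Q(u,y):=\E_{w\sim Q}\,\ell(w,u,y)$. The zero-one loss is one choice. Another is the margin-aware flow of \cite{li},
\begin{equation}\label{eq:flow}
\ell(w,u,y)=\frac{1-p_w(y\mid u)}{1+\exp\big((\Delta_w(u,y)-\gamma)/\kappa\big)} ,
\end{equation}
with buffer $\gamma$ and temperature $\kappa$.

\begin{definition}[Query-limited attack]
An \emph{interface} assigns an answer law $\Lambda_Q(\cdot\mid q)$ to each posterior $Q$ and query $q$. A \emph{$(B,T)$-attack} receives an example $z=(x,y)$, a private random seed, and $B$ independent draws from $Q$ in full. It then makes $T$ queries. Each query may depend on everything received so far, and gets a fresh answer from $\Lambda_Q(\cdot\mid q)$. Finally it outputs $x'\in\U(x)$.
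\end{definition}

The attack may be designed with knowledge of the data distribution, the prior and the training algorithm. It must be fixed before $S$ is drawn. It may run any white-box computation on its $B$ draws.

\begin{definition}[Attacked and worst-case risks]
For $z=(x,y)$, let
\[
A_Q(z):=\E\,L_Q(x',y),\qquad R_Q(z):=\sup_{u\in\U(x)}L_Q(u,y),
\]
where the expectation is over the output $x'$ of the attack on $Q$. The attacked risk of class $j$ is $\cA_j(Q):=\E_{z\sim\D_j}A_Q(z)$. The averages of $A_Q$ and $R_Q$ over $S_j$ are $\hA_j(Q)$ and $\hR_j(Q)$.
\end{definition}

Thus $\hR_j$ is the adversarial training objective \cite{madry} of the Gibbs predictor. Its supremum is outside the posterior average.

\subsection{Query Sensitivity}

We price a query by how well its answer law can be imitated from $M$ posterior draws.

\begin{definition}[Sensitivity]
Before seeing $S$, fix surrogate answer laws $\widehat\Lambda_{w_{1:M}}(\cdot\mid q)$ for all $M\ge1$ and all $w_1,\dots,w_M$. The sensitivity of $Q$ is
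\[
c(Q):=\sup_{M\ge1}\ \sup_q\ M\cdot\E_{w_{1:M}\sim Q^M}\,
\KL\big(\Lambda_Q(\cdot\mid q)\,\big\|\,\widehat\Lambda_{w_{1:M}}(\cdot\mid q)\big).
\]
\end{definition}

We call a model \emph{affine} if $s_w(u,a)=s_0(u,a)+\langle w,\Phi(u,a)\rangle$ with $\|\Phi(u,a)\|_2\le1$. An example is a linear head on the normalized features of a frozen network.

\begin{proposition}[Three interfaces]\label{prop:interfaces}
Surrogates can be chosen so that the following hold.
\begin{enumerate}
\item[(a)] \emph{Gibbs labels.} If each answer is a $K$-valued, possibly randomized, function of the query and a fresh draw $w\sim Q$, then $c(Q)\le K-1$.
\item[(b)] \emph{Noisy averages.} If the answer is $\E_Qf_q(w)+\mathcal N(0,\nu^2I)$, where $\|f_q(w)\|_2\le G$, then $c(Q)\le G^2/(2\nu^2)$.
\item[(c)] \emph{Samples from the deployed model.} Suppose a query $u$ is answered by a draw from $p_\mu(\cdot\mid u)$, where $\mu$ is the mean of $Q$. For $Q=\mathcal N(\mu,\sigma^2I)$,
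\[
c(Q)\le\sup_u\ \sup_{0<t\le\sigma}\ \frac{\sigma^2}{t^2}\,
\E_{g\sim\mathcal N(0,I)}\,\KL\big(p_\mu(\cdot\mid u)\,\big\|\,p_{\mu+tg}(\cdot\mid u)\big).
\]
For an affine model, the right side is at most $\sigma^2/2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:interfaces}. Case (a) needs no assumption on the model. Case (b) includes projected gradient ascent on $L_Q$ with bounded gradients, when Gaussian noise is added to each gradient before taking its sign or projecting. The divergence in (c) is the weight-noise part of the FragileFlow stability penalty. Here it measures what a query can reveal.

\subsection{PAC-Bayes Control under Adaptive Attacks}

\begin{theorem}[Square-root law]\label{thm:main}
Fix the loss, prior, perturbation sets, interface, surrogates and $(B,T)$-attack, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every class $j$ and every posterior $Q$ with finite $\KL(Q\|P)$ and $c(Q)$ satisfy
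\[
\cA_j(Q)\le\hR_j(Q)+\varepsilon(Q,m_j),
\]
where
\begin{equation}\label{eq:rem}
\varepsilon(Q,m):=C\sqrt{\frac{\big(\KL(Q\|P)+1\big)\big(B+\sqrt{c(Q)\,T}+\ln^3(2m)\big)+\ln(K/\delta)}{m}} .
\end{equation}
For Gibbs labels, $\sqrt{c(Q)T}$ may be replaced by $\Gamma:=\min\{T,\sqrt{KT}\}$.
\end{theorem}

The proof is in Appendices~\ref{app:sandwich} and~\ref{app:main}. Its main step is to describe a function between $A_Q$ and $R_Q$ to a decoder who knows the examples but not $Q$. Write $k=\KL(Q\|P)$ and consider constant accuracy. The decoder keeps a guess $V$ for $Q$ and predicts $R_V$. Where the prediction is too high, the decoder can find a perturbation that exposes the error by itself. Where it is too low, one run of the attack exposes the error. Multiplicative updates then finish after $O(k)$ corrections on average, so the description involves $O(kT)$ answers in all. The \emph{same} $M$ posterior draws serve to imitate all these answers. The cost is of order
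\[
Mk+\frac{c(Q)\,kT}{M},
\]
which is minimized at $M\approx\sqrt{c(Q)T}$. Chaining over accuracies gives \eqref{eq:rem}.

For the loss \eqref{eq:flow}, $\max_j\cA_j(Q)$ is the vulnerable worst-option risk $\mathrm{VWR}_\gamma$ of \cite{li}, evaluated on the distribution $\D'_Q$ that the attack on $Q$ produces. This risk is the largest column sum of their flow matrix, and is at most $\sqrt K$ times its spectral norm $\mathrm{VSR}_\gamma$. Theorem~\ref{thm:main} therefore gives
\[
\mathrm{VWR}_\gamma(Q;\D'_Q)
\le\sup_{S'}\mathrm{VWR}_\gamma(Q;S')+\max_j\varepsilon(Q,m_j)
\le\sqrt K\,\sup_{S'}\mathrm{VSR}_\gamma(Q;S')+\max_j\varepsilon(Q,m_j),
\]
where $S'$ ranges over the allowed perturbations of $S$. This extends their certificate to query-limited, posterior-dependent attacks.

\subsection{From the Posterior to the Deterministic Model}

\begin{definition}[Pointwise stability]
A posterior $Q$ with mean $\mu$ is \emph{pointwise $(\gamma,\rho)$-stable} if every input $u$ satisfies
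$\Pr_{w\sim Q}\big(\max_a|s_w(u,a)-s_\mu(u,a)|>\gamma/2\big)\le\rho$.
\end{definition}

The stability condition of \cite{li} has the supremum over inputs inside the probability. For an affine model with $n$ coordinates, that can force the noise scale down to order $\gamma/\sqrt n$. The pointwise condition holds at scale $\gamma/\sqrt{8\ln(2K/\rho)}$.

Let $\Err_j(\mu)$ be the probability that the attack, run on $z\sim\D_j$, outputs $x'$ with $\Delta_\mu(x',j)\le0$. Let $\Frag_j(\mu)$ be the fraction of examples in $S_j$ that have some $u\in\U(x)$ with $\Delta_\mu(u,j)\le2\gamma$.

\begin{proposition}[Deterministic worst-class risk]\label{prop:det}
Fix $\gamma>0$. In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every class $j$, every $\rho$ and every pointwise $(\gamma,\rho)$-stable posterior satisfy
\[
\Err_j(\mu)\le\Frag_j(\mu)+2\rho+\varepsilon(Q,m_j).
\]
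\end{proposition}

\begin{corollary}[Affine models]\label{cor:affine}
Fix an affine model, $W\ge\gamma>0$, and an attack that makes $T$ adaptive queries answered by samples from $p_\mu$. Put $\lambda=\ln(2Km_{\min})$. With probability at least $1-\delta$, every $\mu$ with $\|\mu\|_2\le W$ satisfies
\[
\max_j\Err_j(\mu)\le\max_j\Frag_j(\mu)
+C\sqrt{\frac1{m_{\min}}\Big(\frac{W^2\sqrt{\lambda T}}{\gamma}+\frac{W^2\lambda^4}{\gamma^2}+\ln\frac K\delta\Big)} .
\]
\end{corollary}

Both are proved in Appendix~\ref{app:det}. The corollary does not mention a posterior, and depends on neither the feature dimension nor the size of the perturbation sets.

\section{Lower Bounds}

We now show that the dependence on $T$ is a property of the problem.

\begin{theorem}[Tightness]\label{thm:lower}
There are universal constants $C_0,c_0>0$ with the following property. For each choice of parameters below, there are a model on a finite input space, perturbation sets, a law $\D_1$, a $(0,T)$-attack and a learning rule for which the stated inequality holds with probability at least $9/10$ over $m$ examples of class $1$.
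\begin{enumerate}
\item[(i)] Let $K\ge2$, $k\ge3$ and $\Gamma=\min\{T,\sqrt{KT}\}\ge C_0\ln(2m)$. The interface is Gibbs labels and the loss is zero-one. For a fixed prior $P$, the learned posterior has $\KL(Q\|P)\le k$ and
\[
\cA_1(Q)-\hR_1(Q)\ge c_0\min\big\{1,\sqrt{k\Gamma/m}\big\}.
\]
For $K=2$, the model can be affine, with $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,I)$.
\item[(ii)] Let $K=2$, $\gamma\in(0,1]$, $W\ge5\gamma$ and $\gamma\sqrt T\ge C_0\ln(2m)$. The model is affine and answers are samples from $p_\mu$. The learned weights have $\|\mu\|_2\le W$ and
\[
\Err_1(\mu)-\Frag_1(\mu)\ge c_0\min\Big\{1,\sqrt{W^2\sqrt T/(\gamma m)}\Big\}.
\]
\item[(iii)] Let $K=2$, $k\ge3$ and $T\ge C_0$. The interface is Gibbs labels and the loss is zero-one. For a fixed prior $P$, the learned posterior has $\KL(Q\|P)\le k$ and
\[
\cA_1(Q)-\hA_1(Q)\ge c_0\min\big\{1,\sqrt{kT/m}\big\}.
\]
\end{enumerate}
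\end{theorem}

The proof is in Appendix~\ref{app:lower}. For two options, the idea is as follows. A constant amount of divergence makes one hidden perturbation harmful. This perturbation is shared by a chosen subset of $d$ examples, and its address has $d$ bits. Another constant amount of divergence writes the address into the answers, with bias of order $1/\sqrt d$ per bit. Reading it takes about $d^2$ queries. Each unit of divergence therefore lets the learner overfit about $\sqrt T$ examples.

Part (i) matches Theorem~\ref{thm:main}, and part (ii) matches Corollary~\ref{cor:affine} up to logarithms. Part (iii) matches the standard product bound, recalled in Appendix~\ref{app:main}. Taking $k=3$ and $T$ large in (i) gives a constant gap at every sample size. Hence no vanishing remainder that depends only on the divergence and $m$ can cover unrestricted attacks. Table~\ref{tab} collects these conclusions.

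\begin{table}[h]
\centering
\caption{\textbf{Optimal multiplier of the divergence.} The two middle rows assume a divergence budget of at least $3$ and $\Gamma\ge C\ln^3(2m)$.}\label{tab}
\begin{tabular}{lll}
\toprule
Test-time attack & Training term & Multiplier\\
\midrule
independent of the posterior & same attack & $\Theta(1)$ (classical)\\
$T$ Gibbs labels & inner maximum & $\Theta(\min\{T,\sqrt{KT}\})$\\
$T$ Gibbs labels & same attack & $\Theta(T)$\\
unrestricted & inner maximum & unbounded\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Generalization under Attacks}

Attias, Kontorovich and Mansour \cite{attias} give bounds with logarithmic dependence on the size of a finite perturbation set. Farnia, Zhang and Tse \cite{farnia} analyze particular gradient attacks under regularity conditions, with factors that can grow geometrically in the number of steps. Wei and Ma \cite{wei} and Xiao, Sun and Luo \cite{xiao} bound the worst-case risk of networks. They control weight perturbations over all perturbed inputs at once, and their Frobenius-norm bounds pay for this with a factor of the width.

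Ashtiani, Pathak and Urner \cite{ashtiani} study query-bounded adversaries and relate them to sample compression. Montasser, Hanneke and Srebro \cite{mhs21} use online learning to learn against an attack oracle. Hanneke and Shaeiri \cite{hanneke} obtain optimal rates for the robust learning of VC classes. These learning results concern specially designed learners, whereas our certificate holds for every posterior. The use of shared perturbations indexed by subsets of examples, which appears in our lower bound, comes from \cite{mhs19}. We add the weakly encoded address and its tradeoff with the query budget.

\subsection{PAC-Bayes Analysis}

PAC-Bayes bounds \cite{mcallester} were extended to confusion matrices in \cite{morvant}, and used for worst-class risk in \cite{jin,li,zhu}. The adversarial bounds of Viallard et al.\ \cite{viallard}, like that of \cite{li}, use perturbations that are independent of the posterior. Mustafa et al.\ \cite{mustafa} maximize over perturbations separately for each weight draw. Applying PAC-Bayes to products of the posterior is standard \cite{germain}. The advantage of pointwise over simultaneous stability was stressed by Nagarajan and Kolter \cite{nagarajan}.

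Our proof builds on several known tools. Describing a predictor by the mistakes of an online learner appears in sample compression \cite{floyd}, one-way communication \cite{aaronson} and private multiplicative weights \cite{hardt}. Approximating a posterior by a few draws underlies the margin theory of voting \cite{schapire}. Balancing the cost of a description against its accumulated prediction error follows Yang and Barron \cite{yang}. PAC-Bayes chaining with a ghost sample is due to Audibert and Bousquet \cite{audibert}. To our knowledge, the intermediate function between the attacked and worst-case losses and the resulting square-root law are new.

\section{Conclusion}

We extended PAC-Bayes control of worst-class risk to attacks that query the learned model through sampled or noisy answers. For Gibbs labels, and with the inner maximum as the training term, $T$ queries multiply the divergence by $\min\{T,\sqrt{KT}\}$, apart from a polylogarithmic term. This order is optimal once it dominates that term. A natural next question is whether the square root survives, for specific architectures, when the inner maximum is replaced by a tractable training attack.

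\appendix

\section{Proofs of the Upper Bounds}

\subsection{Proof of Proposition~\ref{prop:interfaces}}\label{app:interfaces}

\begin{proof}
(a) Fix a query. Let $\pi_w$ be the answer law given $w$, and let $\pi=\E_Q\pi_w$. Use the add-one rule
\[
\widehat\pi(a)=\frac{1+\sum_{l=1}^M\pi_{w_l}(a)}{M+K}.
\]
Draw one answer from each $\pi_{w_l}$, and let $N_a\sim\mathrm{Bin}(M,\pi(a))$ count the occurrences of $a$. For $\pi(a)>0$, conditional Jensen gives
\[
\E\frac1{1+\sum_l\pi_{w_l}(a)}\le\E\frac1{1+N_a}
=\frac{1-(1-\pi(a))^{M+1}}{(M+1)\pi(a)}\le\frac1{(M+1)\pi(a)} .
\]
By concavity of the logarithm, $\E\,\KL(\pi\|\widehat\pi)\le\ln\frac{M+K}{M+1}\le\frac{K-1}M$.

(b) Use the surrogate $\mathcal N\big(\frac1M\sum_lf_q(w_l),\nu^2I\big)$. The expected divergence is $\mathrm{tr}\,\mathrm{Cov}_Q(f_q)/(2\nu^2M)\le G^2/(2\nu^2M)$.

(c) Use $p_{\bar w}(\cdot\mid u)$, where $\bar w=\frac1M\sum_lw_l\sim\mathcal N(\mu,\sigma^2I/M)$. The first claim follows with $t=\sigma/\sqrt M$. In an affine model, the score of option $a$ changes by a centered Gaussian $\zeta_a$ of variance at most $t^2$. With $p=p_\mu(\cdot\mid u)$, the divergence equals $\ln\sum_ap(a)e^{\zeta_a}-\sum_ap(a)\zeta_a$. By Jensen's inequality its expectation is at most $t^2/2$.
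\end{proof}

\subsection{A Short Description of an Intermediate Function}\label{app:sandwich}

\begin{lemma}[Intermediate function]\label{lem:sandwich}
Fix a $(0,T)$-attack, examples $z_1,\dots,z_N$ and $\epsilon\in(0,1]$. There are a message space, a decoder $\omega\mapsto F_\omega\in[0,1]^N$ and a reference law $\Pi_0$, none depending on $Q$, with the following property. For each $Q$ with $k=\KL(Q\|P)$ and $c=c(Q)$ finite, there is a message law $\Pi_Q$ under which, almost surely,
\begin{equation}\label{eq:between}
A_Q(z_i)-\epsilon\le F_\omega(i)\le R_Q(z_i)+\epsilon\qquad\text{for all }i,
\end{equation}
and
\begin{equation}\label{eq:cost}
\KL(\Pi_Q\|\Pi_0)\le3(k+1)\Big(\frac{\sqrt{cT}}{\epsilon}+\frac{\ln(2N+1)}{\epsilon^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Write $z_i=(x_i,y_i)$. For each law $V$ on the coordinates, fix $u(V,i)\in\U(x_i)$ with $L_V(u(V,i),y_i)\ge R_V(z_i)-\epsilon/2$. This choice does not involve $Q$.

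\step{Step 1: The message.}
Under $\Pi_Q$, the message begins with the integer $M=\max\{1,\lceil\sqrt{2cT}/\epsilon\rceil\}$ and draws $w_{1:M}\sim Q^M$. The rest is generated independently of these draws. Start from $V=P$. In each round, apply the first rule that fits, using the smallest eligible $i$.
\begin{itemize}
\item If $R_V(z_i)>R_Q(z_i)+\epsilon$, write the symbol $(i,-)$. Set $u=u(V,i)$ and $s=-1$.
\item If $R_V(z_i)<A_Q(z_i)-\epsilon$, write the symbol $(i,+)$. Run the attack afresh on $z_i$ with answers from $\Lambda_Q$, and write its seed and its $T$ answers. Let $u$ be its output and set $s=+1$.
\item Otherwise, write the symbol \textsc{stop} and end the message.
\end{itemize}
In the first two cases, replace $V$ by the probability measure
\[
dV'(w)\propto\exp\big(2\epsilon s\,\ell(w,u,y_i)\big)\,dV(w).
\]
The decoder can recover each $u$, and hence each $V$, from the message. It outputs $F_\omega(i)=R_V(z_i)$ for the final $V$. If the procedure stops, then \eqref{eq:between} holds.

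\step{Step 2: The number of updates.}
By Hoeffding's lemma,
\begin{align*}
\KL(Q\|V')-\KL(Q\|V)
&=-2\epsilon s\,L_Q(u,y_i)+\ln\E_Ve^{2\epsilon s\,\ell(w,u,y_i)}\\
&\le-2\epsilon\,s\big(L_Q(u,y_i)-L_V(u,y_i)\big)+\epsilon^2/2 .
\end{align*}
In a round with $s=-1$,
\[
L_V(u,y_i)-L_Q(u,y_i)\ge R_V(z_i)-\epsilon/2-R_Q(z_i)>\epsilon/2 .
\]
In a round with $s=+1$, the output lies in $\U(x_i)$. So, conditionally on earlier rounds,
\[
\E\big[L_Q(u,y_i)-L_V(u,y_i)\big]\ge A_Q(z_i)-R_V(z_i)>\epsilon .
\]
Each update therefore lowers $\KL(Q\|V)$ by at least $\epsilon^2/2$ in conditional expectation. This potential starts at $k$, has bounded increments and is nonnegative. If $\tau$ is the number of updates, then $\E\min\{\tau,n\}\le2k/\epsilon^2$ for every $n$. Hence $\E\tau\le2k/\epsilon^2$, and the procedure stops almost surely.

\step{Step 3: The reference law.}
Under $\Pi_0$, choose $M\ge1$ with probability $1/(M(M+1))$ and draw $w_{1:M}\sim P^M$. In each round, choose uniformly among the $2N+1$ symbols. After a symbol $(i,+)$, run the attack on $z_i$ with its usual seed law and with answers from $\widehat\Lambda_{w_{1:M}}$. This law does not depend on $Q$.

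\step{Step 4: The divergence.}
Pad finished messages with blanks. Apply the chain rule to the first $n$ rounds and let $n\to\infty$. The header contributes $\ln(M(M+1))+Mk\le M(k+1)$. Under $\Pi_Q$, each symbol is determined by the past, so the symbols contribute $(\E\tau+1)\ln(2N+1)$. The seeds contribute nothing.

Now fix a round and one of its $T$ query positions. Let $\mathcal E$ be the event that the attack is run in this round, and let $q$ be the query. This position contributes
\[
\E_{\Pi_Q}\Big[\mathbf 1_{\mathcal E}\,\KL\big(\Lambda_Q(\cdot\mid q)\,\big\|\,\widehat\Lambda_{w_{1:M}}(\cdot\mid q)\big)\Big].
\]
Under $\Pi_Q$, the pair $(\mathcal E,q)$ is independent of $w_{1:M}$, because all earlier answers came from $\Lambda_Q$. The contribution is therefore at most $\Pr(\mathcal E)\,c/M$, however adaptively $q$ was chosen. Summing over rounds and positions,
\[
\KL(\Pi_Q\|\Pi_0)\le M(k+1)+\frac{2k\,cT}{\epsilon^2M}+\Big(\frac{2k}{\epsilon^2}+1\Big)\ln(2N+1).
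\]
By the choice of $M$, the first two terms total at most $(k+1)(1+2\sqrt{2cT}/\epsilon)$. Since $\ln(2N+1)\ge1$ and $\epsilon\le1$, this proves \eqref{eq:cost}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use a standard change of measure. Suppose random variables $X_\omega$ satisfy $\E e^{tX_\omega}\le e^{vt^2/2}$ for all real $t$ and all $\omega$, and let $\Pi_0$ be a fixed law on $\omega$. Then, with probability at least $1-\delta$, every law $\Pi$ satisfies
\begin{equation}\label{eq:com}
\E_{\omega\sim\Pi}X_\omega\le2\sqrt{v\big(\KL(\Pi\|\Pi_0)+\ln(2/\delta)\big)} .
\end{equation}
Indeed, for an independent standard normal $g$, we have $\E e^{X_\omega^2/(4v)}=\E e^{gX_\omega/\sqrt{2v}}\le\E e^{g^2/4}=\sqrt2$. Now apply Markov's inequality to $\E_{\Pi_0}e^{X_\omega^2/(4v)}$, followed by the Donsker--Varadhan and Jensen inequalities.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
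Fix one class, drop its index, and let $m$ be its sample size. We prove the bound with $\ln(1/\delta)$ in place of $\ln(K/\delta)$. A union bound then covers all classes.

\step{Step 1: A double sample.}
Draw $2m$ independent examples $z_{i,+},z_{i,-}$, for $i\in[m]$, and independent uniform signs $e_i$. The training sample is $(z_{i,-e_i})_i$ and the ghost sample is $(z_{i,e_i})_i$. Condition on the $2m$ examples. For a function $f$ on their positions, let
\[
X(f)=\frac1m\sum_{i=1}^me_i\big(f(i,+)-f(i,-)\big).
\]
This is its ghost average minus its training average. If $f$ is fixed and $|f|\le\epsilon$, then $X(f)$ satisfies the hypothesis of \eqref{eq:com} with $v=4\epsilon^2/m$.

\step{Step 2: Messages at all scales.}
Let $\xi$ denote the $B$ draws given to the attack. Fixing $\xi$ gives a $(0,T)$-attack, with attacked loss $A_{Q,\xi}$, and $A_Q=\E_{\xi\sim Q^B}A_{Q,\xi}$. Put $\epsilon_l=2^{-l}$ and $l_*=\lceil\frac12\log_2(2m)\rceil$.

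For a given $Q$, draw $\xi\sim Q^B$. Given $\xi$, draw independent messages $\omega_1,\dots,\omega_{l_*}$ from Lemma~\ref{lem:sandwich}, applied to the $2m$ examples at accuracies $\epsilon_1,\dots,\epsilon_{l_*}$. Let $F_1,\dots,F_{l_*}$ be the decoded functions. The reference law draws $\xi\sim P^B$ and then uses the reference laws of the lemma. It depends on neither $Q$ nor the signs.

Write $\bar k=\KL(Q\|P)+1$, $c=c(Q)$ and $\lambda_m=\ln(4m+1)$. By the chain rule and \eqref{eq:cost}, the divergence between the two laws of $(\xi,\omega_1,\dots,\omega_l)$ is at most
\begin{equation}\label{eq:level}
\bar k\,\big(B+6\cdot2^l\sqrt{cT}+4\cdot4^l\lambda_m\big).
\end{equation}

\step{Step 3: Clipped chaining.}
Consecutive functions $F_l$ need not be close, since $R_Q$ may be far above $A_{Q,\xi}$. We therefore clip the increments. Set $H_0=0$ and, pointwise,
\[
D_l=\max\big\{-\epsilon_l,\ \min\{\epsilon_l,\ F_l-H_{l-1}\}\big\},\qquad H_l=H_{l-1}+D_l .
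\]
We claim that, almost surely under the message law of $Q$,
\begin{equation}\label{eq:H}
A_{Q,\xi}-\epsilon_l\le H_l\le R_Q+\epsilon_l .
\end{equation}
This holds for $l=0$. For the induction step, if $|F_l-H_{l-1}|\le\epsilon_l$, then $H_l=F_l$ and \eqref{eq:between} applies. If $F_l>H_{l-1}+\epsilon_l$, then $H_l\le F_l\le R_Q+\epsilon_l$, and
\[
H_l=H_{l-1}+\epsilon_l\ge A_{Q,\xi}-\epsilon_{l-1}+\epsilon_l=A_{Q,\xi}-\epsilon_l .
\]
The remaining case is symmetric.

Let $\widetilde\cA(Q)$ be the ghost average of $A_Q$. Use the lower bound in \eqref{eq:H} on the ghost sample and the upper bound on the training sample. Averaging over $\xi$ and the messages gives
\begin{equation}\label{eq:tel}
\widetilde\cA(Q)-\hR(Q)\le2\epsilon_{l_*}+\sum_{l=1}^{l_*}\E\,X(D_l).
\end{equation}

\step{Step 4: Change of measure at each scale.}
The increment $D_l$ is a fixed function of $(\xi,\omega_1,\dots,\omega_l)$, and $|D_l|\le\epsilon_l$ for every message. Apply \eqref{eq:com} at level $l$ with failure probability $2^{-l-1}\delta$, and insert \eqref{eq:level}. With probability at least $1-\delta/2$ over the signs, for all $l$ and all $Q$,
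\[
\E\,X(D_l)\le\frac4{\sqrt m}\Big(2^{-l}\sqrt{\bar kB}+2^{-l/2}\sqrt{6\bar k\sqrt{cT}}+2\sqrt{\bar k\lambda_m}+2^{-l}\sqrt{\ln(2^{l+2}/\delta)}\Big).
\]
The first, second and fourth terms are summable in $l$. The third contributes $8l_*\sqrt{\bar k\lambda_m/m}$, and $l_*^2\lambda_m\le C\ln^3(2m)$. Also $2\epsilon_{l_*}\le2/\sqrt m$. So \eqref{eq:tel} shows that, with probability at least $1-\delta/2$, all $Q$ satisfy
\begin{equation}\label{eq:ghost}
\widetilde\cA(Q)-\hR(Q)\le r(Q):=C\sqrt{\frac{\bar k\big(B+\sqrt{cT}+\ln^3(2m)\big)+\ln(1/\delta)}m} .
\end{equation}

\step{Step 5: Removing the ghost sample.}
Call a training sample bad if some $Q$ has $\cA(Q)-\hR(Q)>r(Q)+1/\sqrt m$. Fix a bad sample and such a $Q$. The ghost sample is independent of it and $A_Q\in[0,1]$. By Chebyshev's inequality, $\widetilde\cA(Q)\ge\cA(Q)-1/\sqrt m$ with probability at least $3/4$, and in that case \eqref{eq:ghost} fails. Bad samples thus have probability at most $\frac43\cdot\frac\delta2\le\delta$. Absorbing $1/\sqrt m$ into $C$ proves \eqref{eq:rem}.

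\step{Step 6: Gibbs labels.}
Here $c(Q)\le K-1$. Moreover, the attack can simulate its $T$ answers from $T$ further draws, so it is also a $(B+T,0)$-attack. Choosing the better description in advance gives $\Gamma$.
\end{proof}

\paragraph{The product bound.}
For Gibbs labels, $A_Q(z)$ is the expectation under $Q^{B+T+1}$ of a fixed $[0,1]$-valued function of $z$ and the draws. So \eqref{eq:com} with $v=1/(4m)$ shows that, with probability at least $1-\delta$, all $Q$ satisfy
\[
\cA(Q)\le\hA(Q)+\sqrt{\frac{(B+T+1)\KL(Q\|P)+\ln(2/\delta)}m} .
\]

\subsection{Proofs of the Deterministic Bounds}\label{app:det}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Use the loss $\mathbf 1\{\Delta_w(u,y)\le\gamma\}$. If every score moves by at most $\gamma/2$, the margin moves by at most $\gamma$. So pointwise stability gives, for each $u$ and $y$,
\[
\mathbf 1\{\Delta_\mu(u,y)\le0\}-\rho\ \le\ L_Q(u,y)\ \le\ \mathbf 1\{\Delta_\mu(u,y)\le2\gamma\}+\rho .
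\]
Averaging the left inequality over the attack gives $\Err_j(\mu)\le\cA_j(Q)+\rho$. Taking suprema in the right one gives $\hR_j(Q)\le\Frag_j(\mu)+\rho$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Take $\sigma^2=\gamma^2/(8\lambda)$, $P=\mathcal N(0,\sigma^2I)$ and $Q=\mathcal N(\mu,\sigma^2I)$. A Gaussian tail bound gives pointwise stability with $\rho=2Ke^{-\lambda}=1/m_{\min}$. Since $W\ge\gamma$, we have $\KL(Q\|P)+1\le W^2/\sigma^2$. Proposition~\ref{prop:interfaces}(c) gives $\sqrt{c(Q)T}\le\sigma\sqrt T$. Substitute these into Proposition~\ref{prop:det} with $B=0$, and use $\ln^3(2m_j)/m_j\le C\lambda^3/m_{\min}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Two Standard Lemmas}

\begin{lemma}[Undersampled points]\label{lem:under}
Let $D$ be uniform on $N\ge600$ points, let $\widehat D$ be the empirical law of $m$ draws, and let $H=\{x:\widehat D(x)<1/N\}$. With probability at least $9/10$,
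\[
D(H)-\widehat D(H)\ge\tfrac1{16}\min\big\{1,\sqrt{N/m}\big\}.
\]
\end{lemma}

\begin{proof}
The left side is the total variation distance between $D$ and $\widehat D$. If $m\le N/2$, it is at least $1/2$. Otherwise, let $Z$ be a centered $\mathrm{Bin}(m,1/N)$ variable. Its variance is $v\ge m/(2N)$, and $\E Z^4\le v+3v^2$. H\"older's inequality gives
\[
\E|Z|\ge v^{3/2}(\E Z^4)^{-1/2}\ge\tfrac12\min\{v,\sqrt v\}.
\]
So the expected distance is $\frac N{2m}\E|Z|\ge\frac18\min\{1,\sqrt{N/m}\}$. One draw changes the distance by at most $1/m$. By McDiarmid's inequality, the claim fails with probability at most $e^{-\min\{m,N\}/128}\le e^{-300/128}<1/10$.
\end{proof}

\begin{lemma}[Reading an address]\label{lem:code}
For $n\ge8d$, there is a code $v:\{0,1\}^d\to\{\pm1\}^n$ with the following property. Suppose we observe $T$ independent pairs $(I,Y)$, with $I$ uniform on $[n]$, $Y\in\{\pm1\}$ and $\E[Y\mid I]=\beta\,v(\alpha)_I$ for some $\beta>0$. If $T\beta^2\ge64d$, then $\alpha$ can be recovered with probability at least $1-e^{-d}$.
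\end{lemma}

\begin{proof}
A Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of the cube. Greedy selection thus gives $2^d$ words at pairwise distance more than $n/4$. Decode by maximizing $\sum_tY_t\,v(\alpha')_{I_t}$ over $\alpha'$. For $\alpha'\ne\alpha$, the variable $Y(v(\alpha)_I-v(\alpha')_I)/2$ lies in $[-1,1]$ and has mean at least $\beta/4$. By Hoeffding's inequality and a union bound, the error probability is at most $2^de^{-T\beta^2/32}\le e^{-d}$.
\end{proof}

\subsection{The Construction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In parts (i) and (iii), a Gibbs label is the highest-scoring option of a fresh draw. For the first two parts, set
\[
\text{(i)}\quad d=\lfloor\Gamma/128\rfloor,\quad J=\lfloor k/3\rfloor;
\qquad\qquad
\text{(ii)}\quad d=\lfloor\gamma\sqrt T/68\rfloor,\quad J=\lfloor W^2/(17\gamma^2)\rfloor .
\]
In both cases $J\ge1$. We take $C_0$ large enough that $d\ge600$ and $e^{-d}\le1/(32\sqrt m)$.

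\step{Step 1: Examples and perturbations.}
The law $\D_1$ is uniform on $N=Jd$ inputs $x_{b,i}$, where $b\in[J]$ is a block and $i\in[d]$. Each block has further inputs $u_{b,\alpha}$ for $\alpha\in\{0,1\}^d$, and
\[
\U(x_{b,i})=\{x_{b,i}\}\cup\{u_{b,\alpha}:\alpha_i=1\}.
\]
The learner computes the set $H$ of Lemma~\ref{lem:under}. It defines the address $\alpha^b$ of block $b$ by $\alpha^b_i=\mathbf 1\{x_{b,i}\in H\}$.

\step{Step 2: One harmful perturbation per block.}
Each input $u$ of Step 1 has its own coordinate $w_u$. Option $1$ has score $o+w_u$ and option $2$ has score $0$. Any other options score below both.

In (i), take $o=1$ and a standard normal prior on these coordinates. The posterior shifts the coordinate of $u_{b,\alpha^b}$ by $-2$ and leaves the others unchanged. This costs divergence $2$ per block. The averaged loss is $L_0=\Pr(\mathcal N(0,1)<-1)$ at unshifted inputs and $L_1=1-L_0$ at shifted ones.

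In (ii), take $o=3\gamma$. The learner sets that coordinate of $\mu$ to $-4\gamma$ and the others to zero. This costs squared norm $16\gamma^2$ per block. The margin is $3\gamma$ at unshifted inputs and $-\gamma$ at shifted ones. So the indicators in both $\Err_1$ and $\Frag_1$ equal $L_0=0$ at the former and $L_1=1$ at the latter.

In both cases $L_1-L_0\ge1/2$, and the worst-case loss at an example $x$ is exactly $L_0+(L_1-L_0)\mathbf 1_H(x)$.

\step{Step 3: Storing the address with two options.}
Add $n=8d$ probe inputs per block. Each has its own coordinate, which is the score of option $1$, while option $2$ has score $0$. In block $b$, the learner sets the mean vector of these coordinates to $t\,v(\alpha^b)$, where $t=24\sqrt{d/T}$. Its squared norm is $nt^2=4608\,d^2/T$.

In (i) with $K=2$, we have $d\le\sqrt{2T}/128$, so $nt^2\le1$. With a standard normal prior and unit posterior variance, the divergence is then at most $1$ per block. In (ii), $nt^2\le\gamma^2\le1$. In both cases $t\le1$.

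The attack queries a uniformly random probe $I$ of its block, and sets $Y=1$ if the answer is option $1$ and $Y=-1$ otherwise. Then $\E[Y\mid I]=\beta\,v(\alpha^b)_I$. Here $\beta=\Pr(|\mathcal N(0,1)|\le t)$ for Gibbs labels, and $\beta=\tanh(t/2)$ for samples from $p_\mu$. By concavity on $[0,1]$, both are at least $t/3$. Hence $T\beta^2\ge64d$.

\step{Step 4: Storing the address with $K>2$ options.}
Put $a=\lfloor K/2\rfloor\ge K/3$, $r=\lceil8d/a\rceil$, $n=ra$ and $\beta=8\sqrt{d/T}<1$. Index the code positions by $[r]\times[a]$, and identify $[a]\times\{\pm1\}$ with a subset of the options.

Add $r$ probes per block. Probe $h$ has its own coordinate, taking values in $[a]\times\{\pm1\}$, and the model predicts that value on the probe. The prior is uniform. The posterior gives the value $(i,Y)$ probability $\big(1+\beta Y\,v(\alpha^b)_{(h,i)}\big)/(2a)$. All coordinates are independent. Each probe has chi-square divergence $\beta^2$ from its prior, so the probes of one block cost divergence at most
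\[
r\beta^2\le\Big(\frac{24d}K+1\Big)\frac{64d}T\le\frac{1536}{128^2}+\frac12<1 .
\]
Querying a uniformly random probe $h$ produces a pair $((h,i),Y)$ as in Lemma~\ref{lem:code}, with $T\beta^2=64d$.

\step{Step 5: The gap.}
The total divergence in (i) is at most $3J\le k$. The squared norm in (ii) is at most $17\gamma^2J\le W^2$.

On $x_{b,i}$, the attack makes $T$ probe queries in block $b$ and decodes an address $\widehat\alpha$. It outputs $u_{b,\widehat\alpha}$ if $\widehat\alpha_i=1$, and $x_{b,i}$ otherwise. This rule does not depend on the sample. By Lemma~\ref{lem:code}, its expected loss at $x$ is at least $L_0+(L_1-L_0)(\mathbf 1_H(x)-e^{-d})$. By Lemma~\ref{lem:under}, with probability at least $9/10$ the gap is at least
\[
\tfrac12\big(D(H)-\widehat D(H)-e^{-d}\big)\ge\tfrac1{64}\min\big\{1,\sqrt{N/m}\big\}.
\]
Finally, $N=Jd$ is at least a constant times $k\Gamma$ in (i), and at least a constant times $W^2\sqrt T/\gamma$ in (ii). This proves both parts.

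\step{Step 6: The same attack on both sides.}
For (iii), let $N=\lfloor kT/18\rfloor$ and $t=6/\sqrt T$. If $C_0\ge3600$, then $N\ge600$ and $t\le1$. Let $\D_1$ be uniform on $x_1,\dots,x_N$, with $\U(x_i)=\{x_i,u\}$. Every $w$ classifies each $x_i$ correctly and $u$ incorrectly.

Each $x_i$ has one Gaussian probe as in Step 3. Its posterior mean is $t$ if $x_i\in H$ and $-t$ otherwise. The divergence is $Nt^2/2\le k$. The attack queries this probe $T$ times, and outputs $u$ exactly when $\sum_sY_s>0$. Its probability of doing so is some $\pi_+$ on $H$ and some $\pi_-$ off $H$. The bias is at least $2/\sqrt T$, so Hoeffding's inequality gives $\pi_+-\pi_-\ge1-2e^{-2}>1/2$. Therefore
\[
\cA_1(Q)-\hA_1(Q)=(\pi_+-\pi_-)\big(D(H)-\widehat D(H)\big),
\]
and Lemma~\ref{lem:under} completes the proof.
\end{proof}

\section{Discussion and Limitations}

\paragraph{The training term.}
Evaluating the certificate requires the inner maximum of the posterior-averaged loss, or an upper bound on it. This can be computationally hard. By Theorem~\ref{thm:lower}(iii), the loss found by the test-time attack cannot in general take its place at the same rate.

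\paragraph{Access to the model.}
The attack sees the learned model only through its draws and queries. Exact-gradient attacks on the deterministic weights are not covered, since their sensitivity is in general infinite. For interface (c) and a nonlinear model, the sensitivity and pointwise stability are conditions on all inputs, and must be established separately.

\paragraph{Scope of the lower bounds.}
The lower bounds concern certificates that hold for all posteriors and whose remainder depends only on the stated parameters. The constructed models grow with those parameters, and their probes lie outside the perturbation sets. A particular architecture or learning rule may generalize faster. We have not optimized constants, we do not know whether the term $\ln^3(2m)$ is needed, and we report no experiments.

\end{document}
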